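\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{tcolorbox}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\pop}{pop}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Monotone Learning from Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When examples are independent, more data never has to hurt: \citet{BDKMMS} showed that every classification rule can be replaced by a comparable one whose expected error is non-increasing in the sample size. We ask what remains of this when the examples form one trajectory of a stationary process. For hidden Markov sources we give an exact answer, in terms of the \emph{rank} of the source (the dimension of its smallest linear representation).

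For every $d$, every learner can be transformed into one that is monotone on all sources of rank at most $d$, with no mixing assumption, and competitive with the original on every ergodic source of rank exactly $d$. The case $d=1$ is the i.i.d.\ theorem. The proof uses alternating matrix polynomials to cancel the memory of a hidden state exactly.

Conversely, a learner that is monotone on all sources with $d$ hidden states has a \emph{constant} learning curve on every source of smaller rank. In particular, a learner that remains monotone under one hidden bit of memory learns nothing from i.i.d.\ data. The conjecture of \citet{DGL} that no consistent rule is monotone, which is false for independent data, thus becomes true under arbitrarily weak dependence.

Finally, we characterize the non-degenerate finite losses that escape this obstruction. For them, and for the bounded squared loss, every learner can be made monotone on all stationary sources.
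\end{abstract}

\section{Introduction}
This paper is about the following question.
\begin{center}
Can a longer record be guaranteed not to hurt when its examples are \emph{dependent}?
\end{center}
For independent examples the answer is known. \citet[Problem 6.16]{DGL} conjectured that no Bayes-consistent rule has a non-increasing expected error under every distribution. \citet{Pestov} constructed such a rule, and \citet{BDKMMS} showed that every rule can be made monotone at a small cost.

Text, sensor readings and prices are not independent, and there are two natural guesses about them. On one hand, the best possible forecast of a stationary process can only improve with the length of the record, and guarantees for independent data usually survive weak dependence. On the other hand, the known monotone rules validate their updates on fresh data, and no part of a single trajectory is exactly fresh. We show that each guess is right for some sources, and we locate the boundary between them. It is algebraic, and does not depend on the speed of mixing.

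\paragraph{Notation.}
Let $X$ be a domain with a countably generated $\sigma$-field, let $Y=\{0,\ldots,k-1\}$ with $k\ge2$, and let $Z=X\times Y$. A \emph{source} $P$ is the law of a stationary sequence $z_1,z_2,\ldots$ of examples $z_i=(x_i,y_i)$. A \emph{hypothesis of memory $w$} is a measurable map $h$ from $Z^w\times X$ to distributions on $Y$. We write $\ell_h(z_1,\ldots,z_{w+1})$ for the probability that a label drawn from $h(z_1,\ldots,z_w,x_{w+1})$ differs from $y_{w+1}$, and set $L_P(h)=\E_P\ell_h$. The \emph{Bayes error} $L_P^*$ is the infimum of $L_P(h)$ over all hypotheses of finite memory.

A \emph{learner} $A$ maps a sample $S_n=(z_1,\ldots,z_n)$, possibly at random, to a hypothesis of memory $w(n)\le n$, where $w$ is non-decreasing. It has two learning curves:
\[
\pop_P(A,n)=\E\, L_P(A(S_n)),\qquad
\err_P(A,n)=\E\,\ell_{A(S_n)}(z_{n-w(n)+1},\ldots,z_{n+1}).
\]
The first is the population loss, and the second is the error on the next example of the same trajectory. For i.i.d.\ sources and $w\equiv0$ both equal the usual learning curve. We call $A$ \emph{Bayes consistent} on $P$ if $\err_P(A,n)\to L_P^*$.

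\paragraph{Sources with Finite Memory.}
A \emph{$d$-state source} has a hidden state in $\{1,\ldots,d\}$. From state $i$ it moves to state $j$ and emits an example in $C\subseteq Z$ with probability $T_{ij}(C)$. The initial state has a stationary law $\pi$, written as a row vector.\footnote{Hidden Markov models whose emission depends only on the current state are a special case. Conversely, a $d$-state source is such a model on the $d^2$ pairs of states.} With $e$ the all-ones column and $Q=T(Z)$,
\begin{equation}\label{eq:rep}
P(z_1\in C_1,\ldots,z_n\in C_n)=\pi\,T(C_1)\cdots T(C_n)\,e,\qquad \pi Q=\pi,\quad Qe=e,\quad \pi e=1 .
\end{equation}
More generally, a \emph{representation of dimension $d$} consists of real vectors $\pi,e$ and a $d\times d$ matrix $T$ of finite signed measures satisfying \eqref{eq:rep}. The \emph{rank} of $P$ is the least dimension of a representation. Padding with zeros gives representations of every larger dimension.

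The sources of rank one are the i.i.d.\ sources. A $d$-state source has rank at most $d$, and typically it is ergodic of rank exactly $d$.\footnote{For finite $Z$ this holds for Lebesgue-almost every $T$. Positive entries give ergodicity. A $d\times d$ minor of the matrix $(P(uv))$, indexed by strings $u,v$, is a rational function of $T$, and one such minor is non-zero for the $d$-cycle that emits a marker once per turn.}

\subsubsection*{Monotone Learners}
\begin{definition}[Monotone learner]
A learner $M$ is \emph{monotone} on a source $P$ if $\err_P(M,n+1)\le\err_P(M,n)$ for all $n\ge0$.
\end{definition}

Our first main result is a transformation that works for every finite rank.

\begin{theorem}[Monotonizing at a given rank]\label{t:pos}
Fix $d\ge1$. Every learner $A$, with memory function $w$, can be converted into a learner $M$ that uses $A$ as a black box and has the following properties.
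\begin{enumerate}
\item $M$ is monotone on \emph{every} source $P$ of rank at most $d$, and $\pop_P(M,n)=\err_P(M,n)$ for all~$n$.
\item For every ergodic source $P$ of rank $d$ and every $n\ge10$,
\[
\err_P(M,n)\le \pop_P(A,m)+O\Biggl(\frac1{\eps(P)}\sqrt{\frac{(d^4+w(m))\log(kn)}{n}}\Biggr),
\]
where $m$ is the largest power of two not exceeding $n/5$. The number $\eps(P)>0$ does not depend on $A$ or $n$, and it equals $1$ when $d=1$.
\end{enumerate}
\end{theorem}

For $d=1$ and $w\equiv0$ this is the theorem of \citet{BDKMMS}, with $\log(kn)$ in place of $\log n$. For larger $d$ the hidden chain may be periodic or mix arbitrarily slowly, and the emissions are unrestricted.

\begin{corollary}[Bayes-consistent monotone learners]\label{c:bayes}
For every $d$ there is a learner that is monotone on all sources of rank at most $d$ and Bayes consistent on all ergodic sources of rank $d$.
\end{corollary}

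Sources of lower rank ought to be easier, so their omission looks like a defect of the proof. Our second main result shows that it is unavoidable. Call a distribution $\nu$ on $Z$ \emph{noise} if the label is uniform and independent of the instance. A $d$-state source is \emph{$\delta$-close to noise} if, for some noise $\nu$,
\[
(1-\delta)\,\nu/d\le T_{ij}\le(1+\delta)\,\nu/d\qquad\text{for all }i,j.
\]
In such a source the law of the next example, given any past, is within a factor $1\pm\delta$ of $\nu$.

\begin{theorem}[One spare state prevents all learning]\label{t:neg}
Let $d\ge2$, $\delta>0$ and $n<n'$, and let $M$ be any learner. If $\err_P(M,n')\le\err_P(M,n)$ for every $d$-state source $P$ that is $\delta$-close to noise, then
\[
\err_P(M,n')=\err_P(M,n)\qquad\text{for every source $P$ of rank less than $d$.}
\]
\end{theorem}

No relation between $n$ and $n'$ is assumed, so updating rarely does not help. Together the two theorems give a characterization.

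\begin{corollary}[What can be learned monotonically]\label{c:char}
Let $\mathcal M_d$ be the set of learners that are monotone on all $d$-state sources. Let $P$ be an ergodic source of rank at most $d$ with $L_P^*<1-1/k$. The following are equivalent:
\begin{enumerate}
\item[(i)] some learner in $\mathcal M_d$ has a non-constant error curve on $P$;
\item[(ii)] some learner in $\mathcal M_d$ has error decreasing from $1-1/k$ to $L_P^*$ on $P$;
\item[(iii)] the rank of $P$ is exactly $d$.
\end{enumerate}
One learner satisfies (ii) for all such $P$ of rank $d$.
\end{corollary}

The case $d=2$ shows that the conjecture of \citet{DGL} holds under arbitrarily weak dependence, for either learning curve.

\begin{corollary}[No consistent rule is monotone]\label{c:dgl}
Let $\delta\in(0,1)$, and let $M$ be Bayes consistent on all i.i.d.\ sources.
\begin{enumerate}
\item $M$ is not monotone on some two-state source that is $\delta$-close to noise.
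\item If $X=[0,1]$, then $M$ is not monotone on some stationary Markov chain on $Z$ whose transition density is within a factor $1\pm\delta$ of uniform.
\end{enumerate}
If $M$ outputs hypotheses of memory zero, both statements also hold for the curve $\pop$.
\end{corollary}

The obstruction comes from the fact that all labels are equally good guesses under noise. To make this precise, let hypotheses output distributions on an arbitrary set of actions, scored by a loss $\ell(a,y)\in[0,1]$. The definitions above carry over, and $\ell$ extends linearly to randomized actions. In the next theorem $Y$ may be any measurable space.

\begin{theorem}[Losses with a dominated action]\label{t:loss}
Suppose that two randomized actions $f,g$ satisfy $\ell(f,y)\ge\ell(g,y)+\gamma$ for all $y$, where $\gamma>0$. Then every learner $A$ can be converted into a learner $M$ that is monotone on \emph{every} source $P$ and satisfies
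\[
\err_P(M,n)\le\err_P(A,m)+O\bigl(1/(\gamma\sqrt n)\bigr)\qquad(n\ge2),
\]
where $m$ is the largest power of two not exceeding $n/2$.
\end{theorem}

This covers the squared loss on $[0,1]$: take $f$ uniform on $\{0,1\}$, $g=1/2$ and $\gamma=1/4$.

\begin{corollary}[A dichotomy for finite losses]\label{c:loss}
Suppose that there are finitely many actions and labels, and that no single label gives all actions the same loss. A learner that is monotone and Bayes consistent on every source exists if and only if no distribution on labels gives all actions the same expected loss.
\end{corollary}

\subsection{Informal Explanation}

\paragraph{Where Is Independence Used?}
Suppose that a binary hypothesis $h$ has advantage $\Delta$ over guessing. We check $h$ on one example, keep it if it is right, and negate it otherwise. On an independent example the result has advantage $2\Delta^2\ge0$. This is the simplest case of the symmetrization of \citet{BDKMMS}. With dependent examples the square becomes a correlation, which can be negative. Spacing the examples apart makes the discrepancy small. This is not enough, because near noise the gain is of second order and the discrepancy is of first order.

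\paragraph{How to Erase a Hidden State?}
By \eqref{eq:rep}, every statistic of a block of examples acts as a matrix. A block that is ignored acts as a power of $Q$. Perfect forgetting corresponds to the matrix $e\pi$, which these powers may never reach. We construct a signed statistic of a block of bounded random length whose matrix is \emph{exactly} a multiple of $e\pi$, for all sources of rank at most $d$ at once. Placing it on both sides of a validation example gives a coin whose bias is a non-negative multiple of the true advantage, and such coins multiply like independent ones.

\paragraph{Why Does a Spare State Matter?}
Take a source with $d-1$ states and add a state that emits noise. Let the new source leave that state with a small probability and make an excursion through the old one. The gain of a learner is zero on pure noise, and to first order it is proportional to the probability of leaving. After a change of basis, and provided that the excursions are short, a \emph{negative} probability of leaving also describes a legitimate $d$-state source. A monotone learner therefore gains nothing from short excursions. Its gain is a polynomial in the parameter that governs their length, so it gains nothing from long ones either.

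\subsection{Technical Contributions}
The proofs have three parts.
\begin{itemize}
\item[(i)] Section~\ref{sec:general} reduces monotonization to the existence of an \emph{eraser}. The update rule moves slightly \emph{away} from a rejected candidate. As a result its step size is a polynomial in the validation coins with no constant term, so every term contains an eraser. This decouples training, validation and prediction exactly.
\item[(ii)] Section~\ref{sec:eraser} constructs erasers. Stationarity provides known expressions that lie in the unknown hyperplane $\{B:\pi Be=0\}$ of matrices. A non-commutative cross product of $d^2-1$ of them is normal to this hyperplane, and hence is a multiple of $e\pi$.
\item[(iii)] Section~\ref{sec:lower} proves that a block statistic which is minimized at noise, among nearby $d$-state sources with the same marginal, depends only on the one-example marginal on sources of lower rank.
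\end{itemize}
Section~\ref{sec:loss} treats other losses, and Section~\ref{sec:wrap} derives the corollaries.

\subsection{Related Work}
\citet{VML19} posed monotonicity as a general problem, and \citet{LVM} showed that empirical risk minimizers can violate it. \citet{VML20} and \citet{Mhammedi} obtained relaxed forms of it. Exact monotonicity was proved by \citet{Pestov} and \citet{BDKMMS} for classification, and by \citet{SY} for certain maximum likelihood estimators. These exact results concern independent data. From \citet{BDKMMS} we borrow geometrically growing stages, validation of a candidate against the current hypothesis, and a decaying admixture of noise.

\paragraph{Prediction of Stationary Sequences.}
Consistent prediction of ergodic processes goes back to \citet{Ornstein}, and \citet{GLM} obtain it by aggregating experts. Theorem~\ref{t:loss} combines aggregation with a suggestion of \citet{BDKMMS}, namely to worsen a learner with an action that is known to be bad. \citet{Cover} observed that a binary predictor which beats chance on one sequence must lose to chance on another; see \citet{KP} for the size of this loss. That argument averages over all sequences. For a bounded number of states its conclusion is false by Theorem~\ref{t:pos}, and Theorem~\ref{t:neg} describes what is left of it.

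\paragraph{Linear Representations and Matrix Identities.}
The rank of a process originates with \citet{BK} and \citet{Gilbert}. It underlies observable operator models \citep{Jaeger} and spectral learning \citep{HKZ}. Exact stationary sampling from an unknown chain is possible when the state is \emph{observed} \citep{AGT,LW}. Our eraser uses the Capelli polynomial and trace duality, as in the theory of central polynomials \citep{Formanek,Razmyslov}. The closest uses of that theory known to us are in physics, where central polynomials act on unknown matrix product states \citep{NV} and reset unknown quantum systems \citep{Navascues}.

\section{General Framework}\label{sec:general}
Fix $d$. A \emph{word} is a sequence $v=(C_1,\ldots,C_r)$ of measurable subsets of $Z$, of length $|v|=r\ge0$. A block of $r$ examples \emph{matches} $v$ if it lies in $C_1\times\cdots\times C_r$. Given a representation, put $T_v=T(C_1)\cdots T(C_r)$, with $T_v=I$ for the empty word. For a bounded measurable $F$ on $Z^r$ put
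\[
T[F]=\int F(z_1,\ldots,z_r)\,T(dz_1)\cdots T(dz_r).
\]
Then $\E_PF=\pi T[F]e$, and a product of functions of consecutive blocks corresponds to the product of their matrices.

\begin{definition}[Eraser]\label{d:eraser}
A \emph{$d$-eraser} is a random triple $(s,v,v')$, consisting of a sign and two words of length at most $2d^4$, whose law does not depend on the source and which satisfies the following conditions.
\begin{itemize}
\item[\bf(C1)] For every representation of dimension $d$ there is an $\eps\ge0$ such that
\[
\E[s\,T_vBT_{v'}]=\eps\,(\pi Be)\,e\pi\qquad\text{for every $d\times d$ matrix }B.
\]
\item[\bf(C2)] If the source is ergodic and has rank $d$, then $\eps>0$.
\end{itemize}
\end{definition}
Taking $B=I$ gives $\eps=\E[s\,\pi T_vT_{v'}e]$. Hence $\eps=\eps(P)$ depends only on the source, and $\eps\le1$.

We now describe the transformation. Let $u$ be the hypothesis that guesses uniformly. Set $\eta_t=2^{-t}$ and, for $t\ge1$,
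\[
w_t=w(2^t),\qquad r_t=\Bigl\lfloor\frac{2^t}{4d^4+w_t+1}\Bigr\rfloor,\qquad \tau_t=\sqrt{2r_t\ln(2k/\eta_t)}.
\]
Let $a_t(\beta)$ be the probability that a sum of $r_t$ independent signs of mean $\beta$ exceeds $\tau_t$. This is a non-decreasing function of $\beta$. Put $\alpha_t=a_t(0)$. By Hoeffding's inequality, $\alpha_t\le\eta_t/(2k)$.

\begin{tcolorbox}
\begin{center}{\bf The Algorithm $M$}\end{center}
Input: a learner $A$, a $d$-eraser, and a sample $z_1,\ldots,z_n$.
\begin{enumerate}
\item If $n<10$, set $J=0$. Otherwise let $J$ be maximal with $5\cdot2^J\le n$.
\item For $t=1,\ldots,J$ draw $r_t$ independent copies of the eraser. \emph{Stage $t$} consists of a training block of $2^t$ examples, followed by one \emph{probe} for each copy. The probe for $(s,v,v')$ has three consecutive parts, of lengths $|v|$, $w_t+1$ and $|v'|$.
\item Place stages $1,\ldots,J$ consecutively so that the last one ends at position $n-2^J$.
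\item Set $p_0=u$. For $t=1,\ldots,J$:
\begin{enumerate}
\item Run $A$ on the training block to get $h_t$. Put $q_t=(1-\eta_t)h_t+\eta_tu$ and $\phi_t=\ell_{p_{t-1}}-\ell_{q_t}$, regarding both hypotheses as having memory $w_t$.
\item For the $i$-th probe, let $R_i=s\cdot\phi_t(\text{middle part})$ if the outer parts match $v$ and $v'$, and $R_i=0$ otherwise. Draw a sign $\xi_i$ of mean $R_i$, using fresh randomness.
\item Put $\lambda_t=1$ if $\sum_i\xi_i>\tau_t$, and $\lambda_t=-\alpha_t/(1-\alpha_t)$ otherwise.
\item Put $p_t=p_{t-1}+\lambda_t(q_t-p_{t-1})$.
\end{enumerate}
\item Output $p_J$.
\end{enumerate}
\end{tcolorbox}

Stage $t$ has at most $2^{t+1}$ examples, so the stages fit in the sample. Also, $p_t$ is a legitimate hypothesis, because it gives every label probability at least $\eta_t/k$. This is clear if $t=0$ or $\lambda_t=1$. Otherwise $-\eta_t/k\le\lambda_t\le0$, and by induction every label keeps probability at least $\eta_{t-1}/k-\eta_t/k=\eta_t/k$.

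\begin{proposition}[Monotonicity and competitiveness]\label{p:frame}
Given any $d$-eraser, $M$ satisfies Item~1 and the inequality in Item~2 of Theorem~\ref{t:pos}, with $\eps(P)$ as in Definition~\ref{d:eraser}.
\end{proposition}

For the rest of this section, fix a source with a representation of dimension $d$, and write
\[
\Delta_t=L_P(p_{t-1})-L_P(q_t)=\pi T[\phi_t]e,\qquad g_t(\beta)=\frac{a_t(\beta)-\alpha_t}{1-\alpha_t}.
\]
If the signs $\xi_i$ were independent with mean $\beta$, then $\lambda_t$ would have mean $g_t(\beta)$. The function $g_t$ is non-decreasing and at most $1$, and $g_t(0)=0$.

\subsection{Exact Decoupling}
Conditioned on all the erasers, the examples from the start of stage $1$ to position $n+1$ form a block at a fixed position. By stationarity their law is given by \eqref{eq:rep}, wherever that position is. In particular, the joint law of stages $1,\ldots,t$ is the same for every $n$ with $J\ge t$.

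\begin{lemma}\label{l:dec}
Let $1\le t\le J$. Let $U$ consist of the examples, erasers and internal randomness used up to and including the computation of $h_t$. Let $\psi_U$ be a function on $Z^{w_t+1}$, uniformly bounded and jointly measurable in $U$ and its argument. Then
\[
\E\bigl[\lambda_t\,\psi_U(z_{n-w_t+1},\ldots,z_{n+1})\bigr]=\E\bigl[g_t(\eps\Delta_t)\cdot\pi T[\psi_U]e\bigr].
\]
\end{lemma}
\begin{proof}
Expand $\lambda_t=\sum_Sc_S\prod_{i\in S}\xi_i$ over subsets $S$ of the probes of stage $t$. Then $g_t(\beta)=\sum_Sc_S\beta^{|S|}$, and $c_\emptyset=g_t(0)=0$. It therefore suffices to prove the identity with $\prod_{i\in S}\xi_i$ in place of $\lambda_t$ and $(\eps\Delta_t)^{|S|}$ in place of $g_t(\eps\Delta_t)$, for non-empty $S$. Averaging over the fresh randomness replaces each $\xi_i$ by $R_i$.

Write the expectation as an integral using \eqref{eq:rep}, and hold $U$ fixed. This fixes $\phi_t$ and $\psi_U$. Since $w_t\le2^J$, the argument of $\psi_U$ lies after all the stages. Integrate out the examples that follow the $t$-th training block, and average over the erasers of stages $t,\ldots,J$. These erasers are independent, so the result is the column vector
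\[
B_1\cdots B_{r_t}\,G\,T[\psi_U]\,e ,
\]
whose factors are as follows. For $i\in S$, Condition (C1) gives $B_i=\E[sT_vT[\phi_t]T_{v'}]=\eps\Delta_t\,e\pi$. For $i\notin S$ the probe is ignored, so $B_i$ is an average of powers of $Q$. The matrix $G$ accounts for the gap between stage $t$ and the argument of $\psi_U$. By Step~3, the length of this gap depends only on the erasers of \emph{later} stages, so $G$ is also an average of powers of $Q$.

Averages of powers of $Q$ fix $\pi$ and $e$, and $\pi e=1$. Since $S$ is non-empty, the column vector equals $(\eps\Delta_t)^{|S|}\,(\pi T[\psi_U]e)\,e$. Integrating over $U$, again by \eqref{eq:rep}, proves the lemma.
\end{proof}

\subsection{Monotonicity and Competitiveness}
\begin{proof}[Proof of Proposition~\ref{p:frame}]
The loss is linear in the hypothesis, so $\ell_{p_t}=\ell_{p_{t-1}}-\lambda_t\phi_t$ and $L_P(p_t)=L_P(p_{t-1})-\lambda_t\Delta_t$. Apply Lemma~\ref{l:dec} once with $\psi_U=\phi_t$ and once with the constant function $\psi_U=\Delta_t$. This gives
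\begin{equation}\label{eq:curve}
\err_P(M,n)=\pop_P(M,n)=1-\frac1k-\sum_{t=1}^J\E\bigl[\Delta_t\,g_t(\eps\Delta_t)\bigr].
\end{equation}
The summands do not depend on $n$. They are non-negative because $\eps\ge0$, $g_t$ is non-decreasing and $g_t(0)=0$. As $J$ is non-decreasing in $n$, Item~1 follows.

For Item~2 we have $\eps>0$ by (C2), and $m=2^J>n/10$. Drop the subscript $J$. If $r=0$ the bound is trivial, so assume $r\ge1$. By Lemma~\ref{l:dec} and Item~1,
\[
\err_P(M,n)=\E L_P(q)+\E\bigl[\Delta\,(1-g(\eps\Delta))\bigr],
\]
and $\E L_P(q)\le\pop_P(A,m)+\eta$. The expression $\Delta(1-g(\eps\Delta))$ is at most $0$ if $\Delta\le0$. It is at most $2\tau/(\eps r)$ if $0<\eps\Delta\le2\tau/r$. If $\eps\Delta>2\tau/r$, Hoeffding's inequality gives $1-a(\eps\Delta)\le\eta/(2k)$, and the expression is at most $\eta$. Hence
\[
\err_P(M,n)\le\pop_P(A,m)+\frac2m+\frac2\eps\sqrt{\frac{2\ln(2km)}{r}} .
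\]
Finally, $r\ge m/(2(4d^4+w(m)+1))$.
\end{proof}

\section{Constructing Erasers}\label{sec:eraser}
\begin{proposition}[Existence of erasers]\label{p:eraser}
For every $d\ge1$ there is a $d$-eraser. For $d=1$ it has $\eps=1$.
\end{proposition}

Let $N=d^2$. For $d\times d$ matrices $B_1,\ldots,B_N$ and $V=(V_1,\ldots,V_N)$ define
\[
\Phi(B_1,\ldots,B_N;V)=\sum_{\sigma}\sgn(\sigma)\,\tr\bigl(B_{\sigma(1)}V_1B_{\sigma(2)}V_2\cdots B_{\sigma(N)}V_N\bigr),
\]
where $\sigma$ ranges over the permutations of $\{1,\ldots,N\}$. This form is multilinear, and alternating in the $B_i$. Rotating each trace so that $B_1$ comes first gives
\[
\Phi(B_1,\ldots,B_N;V)=\tr\bigl(B_1\,D(B_2,\ldots,B_N;V)\bigr),
\]
where $D$ is a fixed signed sum of $N!$ products, each containing every argument of $D$ once.

Given a representation of dimension $d$, let $\mathcal H=\{B:\pi Be=0\}$. This is a hyperplane that does not contain $I$.

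\begin{lemma}\label{l:cross}
If $B_2,\ldots,B_N\in\mathcal H$, then $D(B_2,\ldots,B_N;V)=\kappa\,e\pi$, where $\kappa=\Phi(I,B_2,\ldots,B_N;V)$. If moreover $B_2,\ldots,B_N$ form a basis of $\mathcal H$, then $V_1,\ldots,V_N$ can be chosen from any spanning set of matrices so that $\kappa\ne0$.
\end{lemma}
\begin{proof}
If $B_1\in\mathcal H$, then $B_1,\ldots,B_N$ are linearly dependent, so $\Phi=0$. Thus the functional $B\mapsto\tr(BD)$ vanishes on the kernel of $B\mapsto\tr(Be\pi)$. The trace pairing is non-degenerate, so $D=\kappa e\pi$ for some $\kappa$, and taking $B_1=I$ identifies $\kappa$.

List the matrix units as $E_l=E_{i_lj_l}$ for $l=1,\ldots,N$. In the second statement $I,B_2,\ldots,B_N$ is a basis of all matrices, so $\kappa$ equals a non-zero determinant times $\Phi(E_1,\ldots,E_N;V)$. For $V_l=E_{j_li_{l+1}}$, with indices modulo $N$, only the identity permutation contributes to the latter, and its value is $1$. A non-zero multilinear form in $V$ cannot vanish on all tuples from a spanning set.
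\end{proof}

Fix a countable algebra $\mathcal C$ that generates the $\sigma$-field of $Z$. Call a word \emph{short} if its letters are in $\mathcal C$ and its length is less than $N$. A \emph{difference} is an expression $T_v-QT_v$ or $T_v-T_vQ$ with $v$ short. Since $Q=T(Z)$, it is a difference of the matrices of two words of length at most $N$. Since $\pi Q=\pi$ and $Qe=e$, it lies in $\mathcal H$ for every representation.

\begin{lemma}\label{l:span}
If the source is ergodic of rank $d$, then the matrices of short words span all $d\times d$ matrices, and the differences span $\mathcal H$.
\end{lemma}
\begin{proof}
Let $\mathcal A$ be the span of all $T_v$ with letters in $\mathcal C$. It is an algebra. It contains $T(C)$ for every measurable $C$, because a finite signed measure that vanishes on $\mathcal C$ is zero. The span of the words of length at most $r$ grows strictly with $r$ until it equals $\mathcal A$, so the short words span $\mathcal A$.

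The spaces $\pi\mathcal A$ and $\mathcal Ae$ have dimension $d$. Otherwise, restricting $T$ to one of them would give a smaller representation. By ergodicity, for all words $v,v'$,
\[
\frac1n\sum_{t<n}\pi T_vQ^tT_{v'}e\longrightarrow(\pi T_ve)(\pi T_{v'}e).
\]
It follows that $\frac1n\sum_{t<n}Q^t\to e\pi$. Hence $e\pi\in\mathcal A$, so $\mathcal A$ contains every product of a column in $\mathcal Ae$ and a row in $\pi\mathcal A$. These products span all matrices.

The same limit shows that $I-e\pi$ lies in both $(I-Q)\mathcal A$ and $\mathcal A(I-Q)$. Every $B\in\mathcal H$ satisfies $B=(I-e\pi)B+e\pi B(I-e\pi)$. It therefore lies in $(I-Q)\mathcal A+\mathcal A(I-Q)$, which is the span of the differences.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:eraser}]
A \emph{template} is a formal choice of differences for $B_2,\ldots,B_N$ and of short words for $V_1,\ldots,V_N$. There are countably many templates. Fix a probability distribution $(\mu_j)$ that gives each of them positive mass.

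Substitute template $j$ into $D$ and expand. This gives a signed sum $D_j$ of $K=N!\,2^{N-1}$ words, each of length at most $(2N-1)N\le2d^4$. The list of signed words does not depend on the source. By Lemma~\ref{l:cross}, $D_j=\kappa_je\pi$ in every representation of dimension $d$.

To draw the eraser, draw $j$ from $\mu$, and then draw two of the $K$ terms independently and uniformly. Let $v,v'$ be their words and $s$ the product of their signs. Then
\[
\E[sT_vBT_{v'}]=\sum_j\mu_j\frac{D_jBD_j}{K^2}=\Bigl(\sum_j\mu_j\frac{\kappa_j^2}{K^2}\Bigr)(\pi Be)\,e\pi ,
\]
which is (C1). For an ergodic source of rank $d$, Lemmas~\ref{l:span} and~\ref{l:cross} give a template with $\kappa_j\ne0$, which is (C2). For $d=1$ the only short word is empty, and $\eps=1$.
\end{proof}

\section{Sources of Lower Rank}\label{sec:lower}
Fix $d\ge2$, $\delta\in(0,1)$ and a noise distribution $\nu$. We first describe a family of sources near $\nu$. Consider a bounded measurable matrix function on $Z$, with diagonal blocks of sizes $1$ and $d-1$:
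\[
H(z)=\begin{pmatrix}1+a(z)&b(z)\\ c(z)&W(z)\end{pmatrix},\qquad \int a\,d\nu=0,\quad\int b\,d\nu=0,\quad\int c\,d\nu=0 .
\]
Let $\Omega$ be an orthogonal matrix whose first column has all entries $1/\sqrt d$, and set $T(dz)=\Omega H(z)\Omega^\top\nu(dz)$. All row and column sums of $T(Z)$ equal $1$. When $a,b,c,W$ vanish, every entry of $T$ equals $\nu/d$. So when they are uniformly small, $T$ with the uniform initial state is a $d$-state source that is $\delta$-close to noise. Denote it by $P(a,b,c,W)$.

The density of $n$ consecutive examples of this source with respect to $\nu^n$ is the top left entry of $H(z_1)\cdots H(z_n)$. In particular, one example has density $1+a$. We write $\E_\nu$ for expectation under i.i.d.\ examples from $\nu$.

\begin{lemma}[Linearization]\label{l:lin}
Let $F$ be bounded and measurable on $Z^n$. Suppose that $\E F\ge\E_\nu F$ under $P(0,b,c,W)$ for all sufficiently small $b,c,W$. Let $P$ have a representation of dimension $d-1$ with a bounded density with respect to $\nu$, and let $\rho$ be the density of one example under $P$. Then
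\[
\E_PF=\E_\nu F+\sum_{i=1}^n\E_\nu\bigl[F\cdot(\rho(z_i)-1)\bigr].
\]
\end{lemma}
\begin{proof}
Write the representation as $(\pi,W(z)\nu(dz),e)$, so that $\rho=\pi We$. Put $b=\pi W-\pi$ and $c=We-e$. Both have mean zero by \eqref{eq:rep}. For small $s$ and $\theta$, the source $P(0,sb,\pm sc,\theta W)$ has density $1\pm s^2\Psi_\theta+O(s^4)$, uniformly on $Z^n$, where
\[
\Psi_\theta=\sum_{1\le i<j\le n}\theta^{\,j-i-1}\,b(z_i)W(z_{i+1})\cdots W(z_{j-1})c(z_j).
\]
Indeed, a term of the matrix product that leaves the first block $l$ times carries the factor $(\pm s^2)^l$. Both signs are allowed, so letting $s\to0$ in the assumption gives $\E_\nu[F\Psi_\theta]=0$ for all small $\theta$. This is a polynomial in $\theta$, so it also vanishes at $\theta=1$.

It remains to compute $\Psi_1$. Let $\rho_{i,j}=\pi W(z_i)\cdots W(z_j)e$, with $\rho_{i,i-1}=1$. The $(i,j)$ term of $\Psi_1$ is
\[
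\rho_{i,j}-\rho_{i+1,j}-\rho_{i,j-1}+\rho_{i+1,j-1}.
\]
For fixed $j$, its sum over $i<j$ is $\rho_{1,j}-\rho_{1,j-1}-(\rho(z_j)-1)$. Summing over $j$ gives
\[
\Psi_1=\rho_{1,n}-1-\sum_{j=1}^n(\rho(z_j)-1).
\]
Since $\rho_{1,n}$ is the density of $P$ on $Z^n$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:neg}]
We may assume $\delta<1$. Let $P$ have rank less than $d$, and take a representation $T$ of dimension $d-1$. Let $\nu$ be the noise whose $X$-marginal is proportional to that of $\sum_{i,j}|T_{ij}|$. As $Y$ is finite, $T$ has a bounded density with respect to $\nu$.

Define $F$ on $Z^{n'+1}$ as the probability that $M$ errs on the last example when trained on the $n$ examples before it, minus the same probability for the $n'$ examples before it. By stationarity, $\E F=\err(M,n)-\err(M,n')$ under every source. So $\E F\ge0$ on the family above.

Under $\nu$ all predictions have the same error. Hence the integral of $F$ over its last argument is zero for every value of the others. In particular $\E_\nu F=0$, so Lemma~\ref{l:lin} applies, and only its last term survives:
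\[
\E_PF=\E_\nu\bigl[F\cdot(\rho(z_{n'+1})-1)\bigr].
\]
Now consider the i.i.d.\ source $P(s(\rho-1),0,0,0)$. Under it, the mean of $F$ is $s$ times the right-hand side, plus $O(s^2)$. This mean is non-negative for small $s$ of both signs, so the right-hand side is zero.
\end{proof}

The same lemma handles the population loss.

\begin{lemma}\label{l:pop}
Let $X$ be a single point, and let $M$ output hypotheses of memory zero. Suppose that $\pop_P(M,n)\le\pop_P(M,0)$ for every two-state source $P$ that is $\delta$-close to noise. Let $P_p$ be the i.i.d.\ source that emits the label $0$ with probability $p$ and the label $1$ otherwise. Then $\pop_{P_p}(M,n)\ge L^*_{P_p}+1/9$ for $p=1/3$ or for $p=2/3$.
\end{lemma}
\begin{proof}
Let $F_y(S_n)$ be the probability that $M(S_n)$ predicts $y$, minus the same probability for the empty sample. Then $\sum_yF_y=0$. Under $P(sa,b,c,W)$ the assumption therefore reads $s\sum_ya(y)\E F_y\ge0$. Letting $s\to0$ from both sides shows that, under $P(0,b,c,W)$, the vector $(\E F_y)_y$ is orthogonal to every $a$ of mean zero. Its entries sum to zero, so it vanishes.

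Lemma~\ref{l:lin} thus applies to $F_0$. It shows that the probability $f(p)$ of predicting $0$ under $P_p$ is an affine function from $[0,1]$ to $[0,1]$. Hence $f(2/3)-f(1/3)\le1/3$. The excess losses at $p=1/3$ and $p=2/3$ are at least $f(1/3)/3$ and $(1-f(2/3))/3$, and these sum to at least $2/9$.
\end{proof}

\section{Other Loss Functions}\label{sec:loss}
We use the regret bound for exponential weights \citep[Theorem 2.2]{CBL}. For three experts and any sequence of $R$ rounds with losses in $[0,1]$, the average loss of the weighted mixture exceeds that of the best expert by at most $\sqrt{\ln3/(2R)}$.

\begin{proof}[Proof of Theorem~\ref{t:loss}]
Let $A_m$ be the hypothesis of memory $m$ that trains $A$ on the last $m$ examples and then predicts. Thus $L_P(A_m)=\err_P(A,m)$.

We define hypotheses $h_t$ of memory $2^t$, starting from $h_0=g$. For $t\ge1$ let $R=2^{t-1}$, and take $h_{t-1}$, $A_R$ and $g$ as experts. The hypothesis $h_t$ draws $j$ uniformly from $\{0,\ldots,R-1\}$, runs exponential weights with horizon $R$ over the last $j$ examples, and predicts with the resulting mixture. By stationarity, $L_P(h_t)$ is the expected average loss of one run of $R$ rounds. Therefore
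\begin{equation}\label{eq:hedge}
L_P(h_t)\le\min\{L_P(h_{t-1}),\,\err_P(A,2^{t-1}),\,L_P(f)-\gamma\}+\zeta_t,\qquad \zeta_t=2^{1-t/2}.
\end{equation}

Let $\omega_t=\min\{1,5\zeta_t/\gamma\}$, so that $\omega_0=1$. For $2^t\le n<2^{t+1}$ let $M$ output $(1-\omega_t)h_t+\omega_tf$, and for $n=0$ let it output $f$. From stage $t-1$ to stage $t$ its error changes by
\[
(1-\omega_{t-1})\bigl(L_P(h_t)-L_P(h_{t-1})\bigr)-(\omega_{t-1}-\omega_t)\bigl(L_P(f)-L_P(h_t)\bigr).
\]
This is zero if $\omega_t=1$. Otherwise $\zeta_t<\gamma/5$, so \eqref{eq:hedge} gives $L_P(f)-L_P(h_t)\ge4\gamma/5$. If $\omega_{t-1}=1$, the change is then non-positive. If $\omega_{t-1}<1$, then $\omega_{t-1}-\omega_t=5(\sqrt2-1)\zeta_t/\gamma\ge2\zeta_t/\gamma$, and the change is at most $\zeta_t-8\zeta_t/5<0$. So $M$ is monotone. By \eqref{eq:hedge}, its error is at most $\err_P(A,2^{t-1})+\zeta_t+\omega_t$.
\end{proof}

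\section{Wrapping Up}\label{sec:wrap}
Theorem~\ref{t:pos} follows from Propositions~\ref{p:frame} and~\ref{p:eraser}. It remains to prove the corollaries.

\begin{proof}[Proof of Corollary~\ref{c:bayes}]
For each $w$ fix a countable generating algebra on $Z^w\times X$. Consider the countable family of deterministic hypotheses whose level sets lie in these algebras. Measurable sets can be approximated in any probability measure by sets of a generating algebra. Hence the infimum of $L_P$ over this family is $L_P^*$ for every $P$.

List the family as $h^{(0)},h^{(1)},\ldots$ so that every member appears infinitely often and $h^{(t)}$ has memory at most $t$. Let $A$ ignore its data and output $h^{(t)}$, with memory $t$, on samples of size in $[2^t,2^{t+1})$. On an ergodic source of rank $d$, Theorem~\ref{t:pos} gives $\err_P(M,5\cdot2^t)\le L_P(h^{(t)})+o(1)$. The curve is monotone, so its limit is at most $L_P^*$. It is never below $L_P^*$, since training on $n$ examples and then predicting is a hypothesis of memory $n$.
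\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:char}]
The learner just constructed starts from the uniform guess, so (iii) implies (ii). Clearly (ii) implies (i). Theorem~\ref{t:neg} shows that (i) implies (iii) when $d\ge2$, and (iii) always holds when $d=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:dgl}]
For Item~1, restrict attention to a single instance $x$. If $M$ were monotone, then by Theorem~\ref{t:neg} its error would be constant on every i.i.d.\ source. Its initial guess errs with probability at least $1/2$ on one of the constant label sequences $0,0,\ldots$ and $1,1,\ldots$, which contradicts consistency. For the curve $\pop$, use Lemma~\ref{l:pop} instead.

For Item~2, let $M'$ be the learner on a one-point domain that attaches independent uniform instances to all labels, including the one to be predicted, and runs $M$. It is consistent on i.i.d.\ sources. By Item~1, its curve strictly increases at some step on a two-state label source with $T_{ss'}(y)\in[\frac{1-\delta}{2k},\frac{1+\delta}{2k}]$. Name the states $0$ and $1$, and let $\beta_j(x)$ be the $j$-th binary digit of $x$. Consider the Markov chain on $Z$ whose transition density from $(x,y)$ to $(x',y')$ is $2T_{\beta_j(x)\beta_j(x')}(y')$. This is within a factor $1\pm\delta$ of the uniform density $1/k$. The stationary density of $r$ consecutive examples is
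\[
\sum_{s_0,\ldots,s_r}\pi_{s_0}\prod_{i=1}^rT_{s_{i-1}s_i}(y_i)\cdot\prod_{i=1}^r2\cdot1[\beta_j(x_i)=s_i].
\]
As $j\to\infty$, the last product can be replaced by $1$ in the integral of any fixed bounded measurable function. This is exact for functions that are constant on dyadic cubes once $j$ is large, and it follows in general by $L^1$ approximation. The same holds with an additional independent test example. So at each fixed sample size the curve of $M$ on this chain converges to that of $M'$, and the strict increase persists for large $j$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:loss}]
Suppose first that no distribution on labels equalizes the actions. Fix an action $a_0$ and apply Gordan's theorem of the alternative to the matrix $(\ell(a,y)-\ell(a_0,y))_{y,a}$. It gives a signed combination of actions, of total weight zero, whose loss is positive for every label. After scaling, this combination is a difference $f-g$ of two randomized actions. Theorem~\ref{t:loss}, applied to the learner $A$ constructed as in the proof of Corollary~\ref{c:bayes}, gives a learner that is monotone and Bayes consistent on every source.

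Suppose now that $q$ equalizes the actions, and restrict the labels to its support. The proof of Theorem~\ref{t:neg} used only two properties of the uniform label distribution: it has full support, and it equalizes the actions. The proof therefore applies with $q$ in its place, and a learner that is monotone on every source has constant error on all i.i.d.\ sources with these labels. If the learner is also consistent, its initial randomized action $p$ at a fixed instance satisfies $\ell(p,y)\le\ell(a,y)$ for every $a$ and every $y$ in the support. The two sides have the same mean under $q$, so they are equal. Thus each such $y$ gives all actions the same loss, contrary to the assumption.
\end{proof}

\section{Open Questions and Future Research}

\paragraph{Can the Constant Be Made Polynomial?}
The number $\eps(P)$ in our construction can be extremely small. Some dependence on $P$ is necessary for $d\ge2$: by Theorem~\ref{t:neg}, the improvement achieved at any fixed sample size tends to zero as $P$ approaches a source of lower rank. Can $1/\eps(P)$ be replaced by a polynomial in $d$, the mixing time and the condition numbers used in spectral learning?

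\paragraph{How Large Must the Increases Be?}
Theorem~\ref{t:neg} concerns exact monotonicity, and the increases that it produces may be tiny. What is the best trade-off between the rate of learning on sources of rank less than $d$ and the largest increase on $d$-state sources?

\paragraph{Other Families of Sources.}
Both halves of our characterization rely on the linear representation \eqref{eq:rep}. Does a similar dichotomy between exact and overestimated order hold for linear Gaussian state space models, or for other families with a continuous hidden state?

\end{document}
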